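# Recoverable Robust Knapsacks: Approximability in the Discrete Scenario Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recoverable robust knapsack problem a set of items is chosen first. Then one of $r$ scenarios fixes new weights and profits, and up to $k$ items may be removed and up to $\ell$ added. Büsing, Koster and Kutschka proved that the problem is strongly **NP**-hard when $r$ is part of the input. They obtained a lower bound of $(\ell+1)/\ell$ on the approximation ratio, and inapproximability for $\ell=0$.

We determine the approximability for $\ell\ge1$ up to a factor $r^{\varepsilon}$. There is a deterministic $O(r)$-approximation for all $k\ge 0$ and $\ell\ge1$. Unless $\mathbf P=\mathbf{NP}$, there is no $r^{1-\varepsilon}$-approximation for any fixed $k$ and $\ell\geq 1$, nor when they grow polynomially with $r$.

We also identify instances on which recovery does improve the ratio. If $\ell\geq1$ and no item with positive scenario profit has a weight between $1-\delta$ and $1$ times the scenario capacity, we obtain the ratio $O(\delta^{-1}r^{1/(k+1)}(1+\log r/\ell))$. Without scenario profits we obtain $O(r^{1/(k+1)})$, and this exponent is optimal for fixed $k$. Without scenario weights and with $\ell\ge1$, the best ratio is $\Theta(1+\log r/\ell)$. Both optimality statements assume $\mathbf P\neq\mathbf{NP}$.

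**keywords:** recoverable robustness, knapsack, approximation algorithms, inapproximability

## 1 Introduction

**Motivation** An operator who admits customers to a link must commit before their demands are known. Büsing, Koster and Kutschka [5] modelled this as a knapsack problem in which the commitment can later be corrected in a few places. More corrections give more profit. It is natural to ask whether they also make good decisions easier to compute.

The lower bound $(\ell+1)/\ell$ of [5] tends to one as $\ell$ grows, which suggests that they might. We show that in general they do not: one additional item already permits a ratio linear in the number of scenarios, and polynomially larger recovery budgets do not improve the exponent. The reason is a disjunction. A scenario can be served either by profitable first stage items or by leaving room for one valuable item that fills the knapsack. Once such nearly filling items are excluded, recovery helps considerably.

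**Related Results** Yu [21] showed that the max-min knapsack problem is strongly **NP**-hard for an unbounded number of profit scenarios. His reduction also excludes every approximation ratio [1].

For the recoverable problem, [5] gives a pseudo-polynomial algorithm for bounded $r$ and strong **NP**-hardness for unbounded $r$. Theorem 2.2 of that paper yields the lower bound $(\ell+1)/\ell$ and inapproximability for $\ell=0$. Theorem 2.3 treats vanishing scenario profits, but gives no bound on the ratio. Later work concerns budgeted uncertainty [4] and related selection problems [14]. We know of no earlier approximation algorithm for the general problem with unbounded $r$.

For $k=0$ the problem contains the multidimensional knapsack problem, so an $r^{1-\varepsilon}$ lower bound for this one value of $k$ follows from known reductions [8, 9]. For packing programs of width $B$, ratios of order $r^{1/B}$ and essentially matching lower bounds are known [19, 8]. We adapt these techniques to the case without scenario profits, where they lead to the exponent $1/(k+1)$.

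Our general lower bound passes through the minimum satisfying assignment problem for monotone circuits [2]. The published bounds that we know for it are too weak for our purpose. They give a factor $2^{\log^{1-o(1)}s}$ for circuits of size $s$ [11], or polynomial factors under average-case conjectures [6, 10]. We therefore prove the gap that we need, as a tool and without claiming priority for it. The proof combines three known ideas:

- the expansion of Parvaresh–Vardy codes [16], as analysed by Guruswami, Umans and Vadhan [13], together with their linearity in characteristic two [7];
- perfect hashing inside a monotone circuit, as used by Marx [15];
- self-composition of circuits.

Umans [20] earlier amplified gaps for related problems with dispersers.

**Model and Notation** For a function $f$ on the items and a set $A$, let $f(A)=\sum_{i\in A}f_i$. For a fractional vector $x$, let $f(x)=\sum_i f_ix_i$.

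**Definition 1.1** ($(k,\ell)$-rrKP [5])**.** We are given items $N=\{1,\dots,n\}$, first stage data $p^0,w^0,c^0$, and a set $\mathcal S$ of $r\ge1$ scenarios with data $p^S,w^S,c^S$. All profits, weights and capacities are nonnegative integers. A *recovery* of $X\subseteq N$ in $S$ is a set $Y\subseteq N$ with
$$|X\setminus Y|\le k,\qquad |Y\setminus X|\le\ell,\qquad w^S(Y)\le c^S .$$
The set $X$ is *feasible* if $w^0(X)\le c^0$ and it has a recovery in every scenario. The task is to find a feasible set maximizing
$$p(X)=p^0(X)+V(X),\qquad V(X)=\min_{S\in\mathcal S}\ \max\{p^S(Y): Y\text{ is a recovery of }X\text{ in }S\}.$$

A *$\rho$-approximation* is a deterministic polynomial-time algorithm that returns a feasible $X$ with $p(X)\ge \mathrm{OPT}/\rho$. Since evaluating $p(X)$ is **NP**-hard [5], our algorithms also return recoveries that attain the guarantee. Our lower bounds do not require this of an algorithm.

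In the algorithms, $k$ and $\ell$ are part of the input. Values above $n+\log_2 r$ change neither the problem nor, up to constants, our bounds, so we regard them as given in unary. In the lower bounds, *polynomial* parameters are polynomially bounded, polynomial-time computable functions of $r$. Constants are included.

**Definition 1.2.** Let $0<\delta\le1/2$ be rational. An instance is *$\delta$-loose* if there are no $i$ and $S$ with $p_i^S>0$ and $(1-\delta)c^S<w_i^S\le c^S$.

**Results** Our main result is the first line of Table 1. The lower bound is proved in Section 2 and the algorithm is given in Section 3. The assumption $\ell\ge1$ is necessary by [5]. Section 4 completes the other three lines.

| instances | ratio achieved | ratio excluded unless $\mathbf P=\mathbf{NP}$ |
|---|---|---|
| arbitrary, $\ell\ge1$ | $O(r)$ | $r^{1-\varepsilon}$, for all polynomial $k,\ell$ |
| $\delta$-loose, $\ell\ge1$ | $O\big(\delta^{-1}r^{1/(k+1)}(1+\frac{\log r}{\ell})\big)$ | each of the two bounds below |
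| $p^S=0$ for all $S$ | $O(r^{1/(k+1)})$ | $r^{1/(k+1)-\varepsilon}$, for fixed $k,\ell$ |
| $w^S=0$ for all $S$, $\ell\ge1$ | $O(1+\frac{\log r}{\ell})$ | $1+(1-\varepsilon)\frac{\ln r}{\ell}$, for all polynomial $k,\ell$ |

Table 1: Approximability of the $(k,\ell)$-rrKP. Here $\varepsilon>0$ is an arbitrarily small constant.

## 2 Inapproximability of the $(k,\ell)$-rrKP

A *monotone circuit* consists of input nodes and of AND and OR gates of fan-in at most two. An empty AND is true and an empty OR is false. The circuit *accepts* a set $Z$ of inputs if its output is true when exactly the inputs in $Z$ are true.

**Lemma 2.1.** *Fix a sufficiently large integer $d$. From a 3SAT formula $\varphi$ one can compute in polynomial time polynomially bounded integers $L\ge4$ and $m\geq1$, and a monotone circuit $C$ with at most $L^{d+10}$ nodes, such that the following holds for $g=L^{d-2}$.*

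1. *If $\varphi$ is satisfiable, then $C$ accepts a set of at most $m$ inputs.*
2. *Otherwise, $C$ accepts no set of fewer than $gm$ inputs.*

*Proof.* By adding unused variables, assume that $\varphi$ has $\nu\ge2$ variables and at most $\nu$ clauses. Let $z$ be the least power of two with $z\ge d\nu$, and put
$$h=z^d,\qquad q=z^{d+1},\qquad L=q^d,\qquad G=h^d,\qquad y=z^{d+2}.$$
Then $\nu q\le y$ and $G/y=L^{1-2/d}$. We first build a circuit $C_1$ whose $L$ inputs are the elements of $\mathbb F_q^d$. It will accept a set of at most $y$ inputs if $\varphi$ is satisfiable, and no set of fewer than $G$ inputs otherwise.

*Encoding.* Compute an irreducible $E\in\mathbb F_2[t]$ of degree $\nu$, which is possible in deterministic polynomial time [18]. For $x\in\{0,1\}^i$ with $i\le\nu$, and for $u\in\mathbb F_q$, let
$$f_x=\sum_{j\le i}x_jt^{j-1},\qquad f_{x,j}=f_x^{h^j}\bmod E,\qquad \Gamma_u(x)=(f_{x,0}(u),\dots,f_{x,d-1}(u)).$$
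As $h$ is a power of two, $\Gamma_u$ is $\mathbb F_2$-linear. Hence, for a bit $b$, the value $\Gamma_u(xb)$ is determined by $u$, $i$, $b$ and $\Gamma_u(x)$. We need the following property, whose proof is that of [13].

$(\ast)$ *If $Z\subseteq\mathbb F_q^d$ and $|Z|<G$, then for each $i$ fewer than $G$ strings $x\in\{0,1\}^i$ satisfy $\Gamma_u(x)\in Z$ for all $u$.*

Since $|Z|<h^d$, some nonzero polynomial $Q$ over $\mathbb F_q$ in $d$ variables, with individual degrees below $h$, vanishes on $Z$. For a string $x$ as in $(\ast)$, the polynomial $Q(f_{x,0},\dots,f_{x,d-1})$ vanishes on $\mathbb F_q$ and has degree at most $d(h-1)(\nu-1)<q$. So it is zero.

Let $\zeta$ be a root of $E$ in an extension of $\mathbb F_q$. Then $f_x(\zeta)$ is a root of $Q(Y,Y^h,\dots,Y^{h^{d-1}})$. This polynomial is nonzero and has degree below $G$. The map $x\mapsto f_x(\zeta)$ is injective on $\{0,1\}^i$, which proves $(\ast)$.

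*Tests.* A test $\pi$ reads a string bit by bit and is in state $\pi(x)$ after reading $x$. Given a set $Z$ of inputs, we use two kinds of tests.

- For each $u\in\mathbb F_q$, the state is $\Gamma_u(x)$. A nonempty string passes if its state lies in $Z$.
- For each clause, the state records whether the clause is already satisfied. A string passes unless it assigns all variables of the clause and falsifies it.

For $|x|=i-1$ we can write $\pi(xb)=\mathrm{next}_{\pi,i}(\pi(x),b)$. Whether a string of length $i$ in state $\sigma$ passes is given by an input or a constant, denoted $\mathrm{pass}_{\pi,i}(\sigma)$.

Let $D_i$ be the set of strings of length $i$ whose nonempty prefixes pass all tests. If $\varphi$ is unsatisfiable, then $D_\nu=\emptyset$.

*The circuit $C_1$.* For $v\in\mathbb F_{L^3}$ define the fingerprint $H_v(x)=f_x(v)$. Let $v$ and $a$ range over $\mathbb F_{L^3}$. The constant $R_0(v,a,\pi,\sigma)$ is true exactly if $a=0$ and $\sigma$ is the initial state of $\pi$. For $i=1,\dots,\nu$ define
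$$W_i(v,a,b)=\bigwedge_\pi\bigvee_\sigma\Big(R_{i-1}(v,a,\pi,\sigma)\wedge \mathrm{pass}_{\pi,i}(\mathrm{next}_{\pi,i}(\sigma,b))\Big),$$
$$R_i(v,a',\pi,\sigma')=\bigvee_{\substack{(a,b,\sigma):\ a'=a+bv^{i-1},\\ \sigma'=\mathrm{next}_{\pi,i}(\sigma,b)}}\Big(W_i(v,a,b)\wedge R_{i-1}(v,a,\pi,\sigma)\Big).$$
The output is $\bigwedge_v\bigvee_{a,b}W_\nu(v,a,b)$. There are $O(L^9)$ tuples $(i,v,a,b,\pi,\sigma)$, with an absolute constant. So for large $d$, at most $L^{10}$ nodes of fan-in at most two suffice.

Suppose that $x$ satisfies $\varphi$, and let $x^i$ be its prefix of length $i$. Put $Z=\{\Gamma_u(x^i):u\in\mathbb F_q,\ 1\le i\le\nu\}$, so that $|Z|\le y$. By induction on $i$, the gates $W_i(v,H_v(x^{i-1}),x_i)$ and $R_i(v,H_v(x^i),\pi,\pi(x^i))$ are true for all $v$ and $\pi$. Thus $Z$ is accepted.

Now suppose that $\varphi$ is unsatisfiable and $|Z|<G$. By $(\ast)$, $|D_i|<G$ for all $i$. Two distinct strings of equal length have the same fingerprint for fewer than $\nu$ values of $v$. Since $\nu^2G^2<L^3$, some $v$ makes $H_v$ injective on every $D_i$. For this $v$ we show by induction:

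- (a) If $W_i(v,a,b)$ is true, then some $x\in D_{i-1}$ has $H_v(x)=a$ and $xb\in D_i$.
- (b) If $R_i(v,a,\pi,\sigma)$ is true, then some $x\in D_i$ has $H_v(x)=a$ and $\pi(x)=\sigma$.

Statement (b) holds for $i=0$. Assume it for $i-1$. If $W_i(v,a,b)$ is true, each test $\pi$ supplies a string $x_\pi\in D_{i-1}$ with fingerprint $a$ such that $x_\pi b$ passes $\pi$. By injectivity all these strings coincide, which gives (a).

If $R_i(v,a',\pi,\sigma')$ is true, consider a true term of its disjunction. The strings supplied by its two factors lie in $D_{i-1}$ and have the same fingerprint, so they are the same string $x$. Then $xb\in D_i$ has fingerprint $a'$ and state $\sigma'$, which gives (b).

As $D_\nu=\emptyset$, statement (a) shows that $Z$ is rejected.

*Composition.* Obtain $C_{j+1}$ from $C_1$ by replacing each input with its own copy of $C_j$. The circuit $C_j$ has at most $L^{10}(1+L+\dots+L^{j-1})\le L^{j+10}$ nodes. By induction, it accepts a set of at most $y^j$ inputs if $\varphi$ is satisfiable, and no set of fewer than $G^j$ inputs otherwise. Take $C=C_d$ and $m=y^d$, and note that $G^d=gm$. □

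We now express the gates by scenarios. Each node is represented by so many items that recovery cannot conceal its value.

**Theorem 2.2.** *Let $0<\varepsilon<1$, and let $k\ge0$ and $\ell\ge1$ be polynomial. Unless $\mathbf P=\mathbf{NP}$, the $(k,\ell)$-rrKP has no $r^{1-\varepsilon}$-approximation. This holds even if $p^0=0$ and all numbers are polynomially bounded.*

*Proof.* Apply Lemma 2.1 with $d\ge14/\varepsilon$. Describe the gates of $C$ by *rules* $(v,B)$, to be read as "if $v$ is true, then some node of $B$ is true". An OR gate $v$ gives one rule, in which $B$ is its set of predecessors. An AND gate $v$ gives a rule $(v,\{u\})$ for each predecessor $u$.

There will be one scenario per rule and one for the output. Thus $r\le L^{d+11}$ is determined by $C$, and
$$r^{1-\varepsilon}\le L^{d-3}<g/3. \tag{1}$$

Put $\theta=k+\ell$ and $M=g\theta$. Create a block $N_v$ of $M$ items for each node $v$, and one special item $\star$. Items in blocks of input nodes have first stage weight 1, and $c^0=mM$. The scenarios are as follows. All unspecified data are zero.

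- *Output scenario.* The items in the block of the output node have profit 1.
- *Scenario for $(v,B)$.* The capacity is $M$. Items in $N_v$ have weight 1. Items in $N_u$ with $u\in B$ have profit 1. The item $\star$ has weight $M$ and profit $M$.

Suppose that $C$ accepts a set of at most $m$ inputs. Let $X$ be the union of the blocks of all true nodes. Then $w^0(X)\le c^0$, and $X$ earns $M$ in the output scenario. In scenario $(v,B)$, use the recovery $X$ if $v$ is true and $X\cup\{\star\}$ if $v$ is false. In both cases the weight is $M$ and the profit is at least $M$. Hence $\mathrm{OPT}\ge g\theta$.

Conversely, let $X$ be feasible with $p(X)>3\theta$. Call $v$ *active* if $|X\cap N_v|>\theta$, and let $Z$ be the set of active inputs. The first stage constraint gives $|Z|<mM/\theta=gm$. The output node is active, because additions contribute at most $\ell$ in the output scenario.

Consider a rule $(v,B)$ with $v$ active. Every recovery in its scenario retains an item of $N_v$ and therefore cannot contain $\star$. Hence
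$$3\theta<\ell+\sum_{u\in B}|X\cap N_u|.$$
As $|B|\le2$, some $u\in B$ is active. By induction along the circuit, every active node is true under $Z$. So $C$ accepts $Z$.

Run an $r^{1-\varepsilon}$-approximation and form $Z$ from its output. If $\varphi$ is satisfiable, then (1) gives $p(X)>3\theta$, so $Z$ is an accepted set of size below $gm$. If $\varphi$ is unsatisfiable, no such set exists. This decides 3SAT. □

The solution of value $g\theta$ above removes nothing and adds at most one item. The lower bound therefore persists if the algorithm may use polynomial $k$ and $\ell$ but is compared only with the optimum of the $(0,1)$-rrKP.

## 3 An $O(r)$-Approximation

Let $\mathrm{OPT}^0$ and $\mathrm{OPT}^1$ be the maxima of $p^0(X)$ and $V(X)$ over feasible sets. Then $\mathrm{OPT}\le\mathrm{OPT}^0+\mathrm{OPT}^1$. If these two quantities are approximated within $\rho_0$ and $\rho_1$, the solution with the larger certified value is within $\rho_0+\rho_1$ of the optimum. We treat them separately.

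**Loads** We say that $X$ *fits* $(w,c)$ if deleting at most $k$ of its items leaves weight at most $c$. A set is feasible exactly if $w^0(X)\le c^0$ and it fits every $(w^S,c^S)$. In particular, subsets of feasible sets are feasible.

The *load* of item $i$ for $(w,c)$ is
$$a_i=\min\Big\{\frac1{k+1},\frac{w_i}{c}\Big\}.$$
Throughout, $0/0=0$ and $w_i/0=\infty$ for $w_i>0$. An item is *heavy* if its load is $1/(k+1)$.

**Lemma 3.1.** *If $X$ fits $(w,\gamma c)$ for some $\gamma\geq1$, then $a(X)\le2\gamma$. If $a(X)<1$, then $X$ has at most $k$ heavy items, and deleting them leaves weight at most $c$.*

*Proof.* In the first case, the deleted items have load at most $k/(k+1)$ and the others at most $\gamma$. In the second, $k+1$ heavy items would have load 1, and all other items satisfy $a_i=w_i/c$. □

**First stage profit** We use randomized rounding with pessimistic estimators [17, 19]. Put $\beta=3\lceil(4r)^{1/(k+1)}\rceil\ge6$. For a load vector $a$, define
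$$\Psi_a(X)=(1+\beta)^{-(k+1)}\prod_{i\in X}\big(1+\beta(k+1)a_i\big).$$

**Lemma 3.2.** *If $\Psi_a(X)<1$, then $a(X)<1$. If $X$ contains each item $i$ independently with probability $\xi_i$, and $a(\xi)\le1/\beta$, then $\mathbb E\,\Psi_a(X)\le1/(4r)$.*

*Proof.* The first claim follows from $1+\beta t\ge(1+\beta)^t$ for $t\in[0,1]$. For the second,
$$\mathbb E\,\Psi_a(X)\le(1+\beta)^{-(k+1)}e^{\beta(k+1)a(\xi)}\le\Big(\frac e{1+\beta}\Big)^{k+1}\le\frac1{4r}.\qquad\square$$

**Lemma 3.3.** *For all $k,\ell\ge0$, a feasible $X$ with $p^0(X)\ge\mathrm{OPT}^0/(32\beta)$ can be found in polynomial time.*

*Proof.* Discard every item whose singleton is infeasible. Let $a^S$ be the load vector for $(w^S,c^S)$, and let $x$ solve
$$\max\{p^0(x): w^0(x)\le c^0,\ a^S(x)\le2\ \ \forall S\in\mathcal S,\ 0\le x\le 1\}.$$
By Lemma 3.1, $p^0(x)\ge\mathrm{OPT}^0$. Put $\xi=x/(2\beta)$ and $\mu=p^0(\xi)$. We may assume $\mu>0$.

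If some item has profit at least $\mu/16$, return it. Otherwise sample $X$ with independent probabilities $\xi_i$. The variance of $p^0(X)$ is at most $\mu^2/16$. Hence
$$\Phi(X)=\frac{w^0(X)}{c^0+1}+\sum_{S}\Psi_{a^S}(X)+\frac{4(p^0(X)-\mu)^2}{\mu^2}$$
has expectation at most $\frac1{12}+\frac14+\frac14<1$.

All conditional expectations of $\Phi$ can be computed exactly in polynomial time. Fixing the items one by one, we find $X$ with $\Phi(X)<1$. This set is feasible and has $p^0(X)>\mu/2$. □

**Scenario profit** We need the rounding lemma of Beck and Fiala [3], and recall its proof.

**Lemma 3.4.** *Let $A$ be a nonnegative rational matrix with column sums at most $\Delta$, and let $x$ be a rational vector with entries in $[0,1]$. A 0-1 vector $\hat x$ with $\|A\hat x-Ax\|_\infty\le\Delta$ can be found in polynomial time.*

*Proof.* Call a row live if its sum over the currently fractional columns exceeds $\Delta$. While fractional columns exist, they outnumber the live rows. Freeze the integral coordinates, and move to a vertex of the polytope in the unit cube on which the live rows keep their original values. This reduces the number of fractional coordinates. A row that ceases to be live changes afterwards by at most $\Delta$. □

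The algorithm has to decide which scenarios are served by additions and which by first stage items. It starts by trying to serve all of them by first stage items. Whenever a certain linear program is infeasible, it learns that an optimal solution leaves room for profitable additions in that scenario, and reserves this room.

**Lemma 3.5.** *Let $\ell\ge1$ and $T>0$. In polynomial time one can either find a feasible $X$, with recoveries, such that $V(X)\ge T/(66r)$, or correctly report that $\mathrm{OPT}^1<T$.*

*Proof.* Put $\tau=T/(33r)$.

*Step 1: light additions.* For each $S$ let $\tilde p_i^S=\min\{\ell,\lfloor2\ell p_i^S/\tau\rfloor\}$. By dynamic programming over cardinality and rounded profit, compute a set $Q^S$ of minimum weight $w^S$ subject to $|Q^S|\le\ell$ and $\tilde p^S(Q^S)\ge\ell$, if one exists. Then $p^S(Q^S)\ge\tau/2$. Every $Q$ with $|Q|\le\ell$ and $p^S(Q)\ge\tau$ is a candidate, so $w^S(Q^S)\le w^S(Q)$. Put $d^S=c^S-w^S(Q^S)$.

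*Step 2: reserving room.* Maintain a set $U\subseteq\mathcal S$, initially empty. Let $a^0_i=w_i^0/c^0$. Let $a^S$ be the load vector for $(w^S,d^S)$ if $S\in U$, and for $(w^S,c^S)$ otherwise.

For $S\notin U$ and an item $i$, define a column $A^S_i$ with rows indexed by $\{0\}\cup\mathcal S$. Its entry in row $j\ne S$ is $a_i^j$, and its entry in row $S$ is $w_i^S/c^S$. Call $i$ *admissible for $S$* if $p_i^S\le\tau$ and the entries of $A_i^S$ sum to at most $1/4$. Consider the following system in variables $x_i^S\in[0,1]$ for the admissible items:
$$\sum_iA_i^Sx_i^S\le\frac1{4r}\mathbf 1,\qquad\sum_ip_i^Sx_i^S\ge3\tau. \tag{2}$$

If (2) is infeasible for some $S\notin U$, add $S$ to $U$ and repeat the step with the updated loads. If $Q^S$ does not exist for this $S$, or $d^S<0$, report $\mathrm{OPT}^1<T$ instead. After at most $r$ additions, the algorithm has either reported or solved (2) for all $S\notin U$.

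*The report is correct.* Suppose that $X^*$ is feasible and has recoveries $Y^S$ with $p^S(Y^S)\ge T$. Call $S$ *direct* if $Y^S$ contains a set $Q_*^S$ of at most $\ell$ items with profit at least $\tau$. For such $S$, the set $Q^S$ exists and
$$d^S\ge c^S-w^S(Q^S_*)\ge0.$$
It therefore suffices to show that only direct scenarios enter $U$.

Let $Z$ be obtained from $X^*$ by deleting the sets $Q_*^S$ of all direct scenarios. Then $Z$ fits every $(w^S,c^S)$. For direct $S$ it also fits $(w^S,d^S)$, because $|Z\setminus Y^S|\le k$ and $Z\cap Y^S\subseteq Y^S\setminus Q_*^S$.

Assume that $U$ contains only direct scenarios, and let $S$ be not direct. Any set of at most $\ell$ items of $Y^S$ has profit below $\tau$. Put $K=Z\cap Y^S$. The set $Y^S\setminus K$ is covered by $Y^S\setminus X^*$ and at most $r-1$ sets $Q_*^{S'}$, each of size at most $\ell$. Thus $p^S(K)\ge T-r\tau$.

The vector $\sum_{i\in K}A_i^S$ is at most 1 in rows $0$ and $S$. By Lemma 3.1 it is at most 2 in the other rows. Its entries therefore sum to at most $2r$. Every item of $K$ has profit below $\tau$, so at most $8r$ of them are inadmissible. The admissible items of $K$ have profit at least $T-9r\tau=24r\tau$.

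Giving each of these items the value $1/(8r)$ solves (2). Hence $S$ does not enter $U$.

*Step 3: rounding.* Form a matrix with one column for each pair $(S,i)$ such that $S\notin U$ and $i$ is admissible for $S$. This column consists of $A_i^S$ and the entry $p_i^S/(4\tau)$ in an additional profit row belonging to $S$. All column sums are at most $1/2$.

On the combined solutions of (2), each of the $r+1$ original rows has value at most $1/4$, and each profit row has value at least $3/4$. After applying Lemma 3.4, these bounds become $3/4$ and $1/4$. Let $X_S$ be the set of items whose column $(S,i)$ is rounded to one, and put $X=\bigcup_{S\notin U} X_S$.

Row $0$ gives $w^0(X)\le c^0$. It remains to give the recoveries.

- Let $S\in U$. Row $S$ gives $a^S(X)<1$. Delete the heavy items and take the union with $Q^S$. By Lemma 3.1 this is a recovery, and its profit is at least $\tau/2$.
- Let $S\notin U$. Row $S$ gives $w^S(X_S)/c^S+a^S(X\setminus X_S)<1$. So $X\setminus X_S$ has at most $k$ heavy items, and deleting them from $X$ leaves weight at most $c^S$. This recovery contains $X_S$, whose profit is at least $\tau$.

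Thus $V(X)\ge\tau/2=T/(66r)$. □

**Theorem 3.6.** *The $(k,\ell)$-rrKP with $k\ge0$ and $\ell\ge1$ has an $O(r)$-approximation. The implied constant is absolute, and $r$, $k$ and $\ell$ are part of the input.*

*Proof.* Apply Lemma 3.5 for all powers of two $T$ with $1\le T\le\max_Sp^S(N)$. As $\mathrm{OPT}^1$ is an integer, this approximates it within $132r$. (If it is zero, use the empty set.) Lemma 3.3 approximates $\mathrm{OPT}^0$ within $32\beta\le384r$. Return the solution with the larger certified value. □

## 4 When Recovery Helps

In the instances of Theorem 2.2, the single item $\star$ is the only violation of $\frac12$-looseness. The next theorem shows that such a violation is essential for every $k\geq1$.

**Theorem 4.1.** *On $\delta$-loose instances with $\ell\ge1$, the $(k,\ell)$-rrKP has an approximation with ratio*
$$O\Big(\frac1\delta\, r^{1/(k+1)}\Big(1+\frac{\log r}{\ell}\Big)\Big).$$
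*In particular, the ratio is constant if $\delta$ is fixed and $k,\ell=\Omega(\log r)$.*

*Proof.* Given $T>0$, put
$$\alpha=2\beta/\delta,\qquad\lambda=\lceil\log_24r\rceil,\qquad\tau=\frac{T}{8\alpha(1+\lambda/\ell)}\le \frac T8.$$
We find a feasible set with $V(X)\ge\tau$ whenever $T\le\mathrm{OPT}^1$. Trying powers of two and using Lemma 3.3 then proves the theorem. Let $X^*$ be feasible with recoveries $Y^S$ of profit at least $T$.

Call a set $Q$ *good for $S$* if $p^S(Q)\ge\tau$ and $w^S(Q)\le(1-\delta)c^S$. If some item has $p_i^S\ge\tau$ and $w_i^S\le c^S$, then $Q^S=\{i\}$ is good by looseness. Otherwise consider
$$D^S=\{i: w_i^S\le c^S,\ \ Tw_i^S\le2c^Sp_i^S\}.$$
Its items have profit below $\tau$. So from every subset of $D^S$ with profit at least $\tau$ we can greedily select a subset with profit in $[\tau,2\tau)$. That subset has weight at most $4\tau c^S/T\le c^S/2$ and is good.

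Let $L^S$ consist of the $\min\{\ell,|D^S|\}$ most profitable items of $D^S$. If $p^S(L^S)\ge\tau$, choose a good $Q^S\subseteq L^S$. Otherwise call $S$ *open* and put $E^S=D^S\setminus L^S$.

For open $S$, every item of $E^S$ has profit at most $\tau/\ell$. By the definition of $D^S$, we have $p^S(Y^S\setminus D^S)\le T/2$. The sets $L^S$ and $(Y^S\cap D^S)\setminus X^*$ each consist of at most $\ell$ items of $D^S$, so each has profit below $\tau$. Hence
$$p^S(X^*\cap E^S)\ge T/2-2\tau\ge T/4.$$

Let $a^S$ be the load vector for $(w^S,\delta c^S)$. By Lemma 3.1, the incidence vector of $X^*$ satisfies
$$w^0(x)\le c^0,\qquad a^S(x)\le2/\delta\ \ \forall S,\qquad\sum_{i\in E^S}p_i^Sx_i\ge T/4\ \ \forall S\text{ open}.$$
Find a solution $x\in[0,1]^N$, rejecting $T$ if there is none. Sample $X$ with independent probabilities $x_i/\alpha$. For open $S$ define
$$\Theta_S(X)=2^\ell\prod_{i\in X\cap E^S}\Big(1-\frac{\ell p_i^S}{2\tau}\Big).$$
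Since $1-t/2\ge2^{-t}$ on $[0,1]$, the inequality $\Theta_S(X)<1$ implies $p^S(X\cap E^S)>\tau$. Moreover,
$$\mathbb E\,\Theta_S(X)\le2^\ell\exp\Big(-\frac{\ell T}{8\alpha\tau}\Big)=2^\ell e^{-\ell-\lambda}\le\frac1{4r}.$$
Together with Lemma 3.2, this shows that
$$\frac{w^0(X)}{c^0+1}+\sum_S\Psi_{a^S}(X)+\sum_{S\text{ open}}\Theta_S(X)$$
has expectation below 1. By conditional expectations we find a set $X$ for which it is below 1. In particular, $w^0(X)\le c^0$.

In scenario $S$, deleting at most $k$ items of $X$ leaves weight at most $\delta c^S$. Take the union of the remainder with a good set: use $Q^S$ if $S$ is not open, and a good subset of $X\cap E^S$ if it is. The result is a recovery with profit at least $\tau$. □

Instances without scenario profits and instances without scenario weights are $\frac12$-loose. They show that neither of the two factors depending on $r$ can be omitted. The first case is that of Theorem 2.3 in [5]. Our reduction follows those for packing programs [8, 9].

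**Theorem 4.2.** *If $p^S=0$ for all $S$, the $(k,\ell)$-rrKP has an $O(r^{1/(k+1)})$-approximation for all $k,\ell\geq0$. For fixed $k,\ell$ and $0<\varepsilon<1/(k+1)$, it has no $r^{1/(k+1)-\varepsilon}$-approximation unless $\mathbf P=\mathbf{NP}$.*

*Proof.* The upper bound is Lemma 3.3. For the lower bound, take a graph on $n\ge k+2$ vertices. The items are its vertices, with $p^0_i=1$ and $w_i^0=c^0=0$.

For each vertex $v$ and each set $K$ of $k$ other vertices, create a scenario of capacity $n$. The weight is $n+1$ on $K$, it is $n$ on $v$, it is 1 on the neighbours of $v$ outside $K$, and it is 0 elsewhere. Then $r\le n^{k+1}$.

An independent set is feasible, since it can be recovered by deleting its items in $K$. Conversely, let $X$ contain an edge $uv$ and have at least $k+2$ elements. Choose $K\subseteq X\setminus\{u,v\}$. A recovery in scenario $(v,K)$ must delete all of $K$, so it retains $u$ and $v$ and exceeds the capacity. Thus every feasible set of size at least $k+2$ is independent.

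Return the approximate solution if it is a nonempty independent set, and a single vertex otherwise. This approximates the maximum independent set within $(k+1)n^{1-\varepsilon}$. By [22], approximating it within $n^{1-\eta}$ is **NP**-hard for every $\eta>0$. □

**Theorem 4.3.** *If $w^S=0$ for all $S$ and $\ell\ge1$, the $(k,\ell)$-rrKP has an $O(1+\log r/\ell)$-approximation. For polynomial $k,\ell$ and $0<\varepsilon<1$, it has no $(1+(1-\varepsilon)\ln r/\ell)$-approximation unless $\mathbf P=\mathbf{NP}$.*

*Proof.* Deleting items is useless here, so the problem does not depend on $k$. Apply Theorem 4.1 with $k=\lceil\log_2 4r\rceil$ and $\delta=1/2$, and undo any deletions.

For the lower bound we use that, for every $\eta>0$, set cover on $r$ elements is **NP**-hard to approximate within $(1-\eta)\ln r$ [12]. Put $B=\lfloor(1-\varepsilon)\ln r\rfloor+1$ and try every value $s$ for the size of a minimum cover.

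Create $B$ copies of each set, each with first stage weight 1, and let $c^0=sB$. Add $\ell$ items with first stage weight $c^0+1$ and profit 1 in every scenario. There is one scenario per element, in which the copies of the sets containing that element have profit 1. All other data are zero.

For the correct $s$, the copies of a minimum cover have value at least $B+\ell$. A solution that leaves an element uncovered has value at most $\ell$. So any approximation with ratio below $1+B/\ell$ returns a cover with at most $sB$ sets. For large $r$ we have $B\le(1-\varepsilon/2)\ln r$, which contradicts [12] unless $\mathbf P=\mathbf{NP}$. □

## 5 Conclusion

For $\ell\ge1$, the recoverable robust knapsack problem with $r$ scenarios can be approximated within $O(r)$. Unless $\mathbf P=\mathbf{NP}$, the exponent of $r$ cannot be lowered for any polynomial recovery budgets. On $\delta$-loose instances with fixed $\delta$, $k$ and $\ell\geq1$, the optimal exponent is $1/(k+1)$, and logarithmic budgets permit a constant ratio.

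Two questions remain open. The first is whether the general problem admits a ratio $o(r)$. The second is whether the two factors depending on $r$ in Theorem 4.1 are needed as a product, since our lower bounds establish each of them only separately.
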